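# Technical Report: Observability under Sparsity Constraints at the Best and the Worst Observation Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $K$-sparse initial state of an $n$-dimensional single-output linear system is to be recovered by $\ell_1$-minimization. Existing guarantees for random systems fix the observation times before the system is drawn. We ask what a designer can gain, or an adversary destroy, by choosing the times on an unbounded horizon with full knowledge of the system and its state. For isotropic positive definite dynamics with a mildly separated spectrum, including Wishart dynamics, the answer is asymptotically nothing. Once $K$ exceeds a power of $\log n$, with high probability every set of times succeeds just above the Donoho–Tanner threshold, and every set fails just below it. The reason is deterministic: the row spaces of all observation matrices with $m$ rows have metric entropy $m^{6/7}\,\mathrm{polylog}(n)$. For a random rotation, in contrast, $2K$ well chosen times succeed while $n-1$ badly chosen times fail.

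## I. Introduction

An observable system with distinct positive eigenvalues reveals its initial state from any $n$ outputs, whenever they are taken. Dai and Yüksel [1] showed that for a rotationally invariant random system, order $K\log(n/K)$ outputs suffice if the initial state is $K$-sparse. Their leading example is the Wishart matrix $A=HH^T$, for which they conclude that observations may be collected blindly.

Their argument applies when the observation times are independent of the system. In a networked system this need not be so. A sensor may be triggered by its own output, a scheduler may be tuned to the plant, and a jammer may decide which packets arrive. A union bound does not help, since there are infinitely many sets of times. In this paper we determine how much the choice of times matters.

Section II states the problem, and Section III collects known tools. Section IV bounds the entropy of the family of observation matrices of a deterministic system. Section V applies this bound to random systems. The proofs are in Section VI, and Section VII concludes.

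## II. Problem Formulation

Let $x_{t+1}=Ax_t$ and $y_t=Cx_t$, with $A\in\mathbb R^{n\times n}$ and $C\in\mathbb R^{1\times n}$. A *schedule* is a finite set $T$ of nonnegative integers. Its observation matrix $O_T$ has rows $CA^t$, $t\in T$. The initial state $x_0$ has $K\ge1$ nonzero entries. Our stochastic models are invariant under orthogonal changes of coordinates, so any other fixed orthonormal sparsity basis gives the same results.

**Definition 1.** A schedule $T$ *recovers* $x_0$ if $x_0$ is the unique solution of
$$\min\|x\|_1\quad\text{subject to}\quad O_Tx=O_Tx_0 .$$
Let $m_{\rm best}$ be the least $m$ for which some schedule of size $m$ recovers $x_0$. Let $m_{\rm worst}$ be the least $m$ for which all schedules of size $m$ do.

Adding times preserves recovery. Hence every rule for choosing times, adaptive or not, needs between $m_{\rm best}$ and $m_{\rm worst}$ observations.

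These two quantities do not seem to have been studied for random systems. After [1], restricted isometry bounds for observation matrices were proved by Sanandaji, Wakin and Vincent [2] and by Joseph and Murthy [3]. They concern a prescribed schedule. Observability for all sampling times, without sparsity, is characterized in [4]. Davenport et al. [5] show that a finite random sensing matrix tolerates the adversarial deletion of a limited number of rows. Here the adversary keeps $m$ rows out of infinitely many.

## III. Preliminaries and Compressive Sensing

We write $\lesssim$ for inequality up to an absolute constant. For a compact set $\Sigma$ of unit vectors, its Gaussian width is $w(\Sigma)=\mathbb E\max_{v\in\Sigma}\langle g,v\rangle$, with $g$ standard Gaussian.

Let $\mathcal D$ be the closed convex cone of directions in which $\|\cdot\|_1$ does not initially increase at $x_0$. Then $T$ recovers $x_0$ if and only if $\ker O_T\cap\mathcal D=\{0\}$. Put
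$$\delta=w(\mathcal D\cap\mathbb S^{n-1})^2 .$$
This is the Donoho–Tanner threshold for Gaussian measurements [6], [7]. It is within $1$ of the statistical dimension of $\mathcal D$, and $\delta\ge K-2$. If $K/n\to\alpha\in(0,1)$, then by [7]
$$\delta/n\to\Psi(\alpha):=\inf_{\tau\ge0}\big\{\alpha(1+\tau^2)+(1-\alpha)\,\mathbb E(|g_1|-\tau)_+^2\big\}.$$

Let $\Sigma_K$ consist of the unit vectors whose $K$ largest entries carry at least half of their $\ell_1$-norm. All $K$-sparse states are recovered if $\ker O_T$ misses $\Sigma_K$. Moreover $w(\Sigma_K)^2\lesssim K\log(en/K)$ [8].

**Theorem 2 (Gordon [9], with Gaussian concentration).** Let $G$ be an $m\times n$ standard Gaussian matrix, $m\le n$, and let $\theta>0$. Each of the following holds with probability at least $1-e^{-\theta^2/2}$:
$$\min_{v\in\Sigma}\|Gv\|\ge\sqrt m-1-w(\Sigma)-\theta,$$
$$\min_{\|y\|=1}\max_{v\in\Sigma}\langle y,Gv\rangle\ge w(\Sigma)-\sqrt m-\theta,\qquad \|G\|\le2\sqrt n+\theta .$$

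We also use the Harish-Chandra–Itzykson–Zuber (HCIZ) formula [10]. For $S,T\in\mathbb R^m$, let $Y=Q\,\mathrm{diag}(S)\,Q^*$ with $Q$ Haar unitary, and let $\Delta(S)=\prod_{a<b}(s_b-s_a)$. Then
$$Z(S,T):=\mathbb E\,e^{-\sum_p t_pY_{pp}}=\Big(\prod_{i<m}i!\Big)\frac{\det(e^{-t_ps_a})}{\Delta(S)\Delta(-T)}. \tag{1}$$
The expectation also defines $Z$ when entries are repeated. For empty lists we set $Z=1$.

## IV. The Deterministic Model

Let $A=\mathrm{diag}(\lambda_1,\dots,\lambda_n)$ with $\lambda_1>\dots>\lambda_n>0$, and let $C=(c_1,\dots,c_n)$ have nonzero entries. Define
$$\sigma_j=\frac{\log(\lambda_1/\lambda_j)}{\log(\lambda_1/\lambda_n)}\in[0,1].$$
After rescaling time and normalizing rows, the row of $O_T$ at time $t$ is $(c_je^{-t\sigma_j})_j$. In this section all real times $t\ge0$ are allowed.

Let $V_T$ be the row space of $O_T$. We extend $V_T$ by continuity to lists $T$ with repeated entries; see (11). For subspaces of equal dimension, $\mathrm{dist}(V,V')$ is the operator norm of the difference of their orthogonal projections.

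**Definition 3.** The pair $(A,C)$ is *$L$-regular* if $L\ge\log n$, $\sigma_{j+1}-\sigma_j\ge e^{-L}$ for all $j$, and $|c_i/c_j|\le e^L$ for all $i,j$.

Throughout, $1\le m<n$ and $L\ge L_0$, where $L_0$ is a large absolute constant. The case of interest is $L=O(\log n)$.

**Theorem 4.** Let $(A,C)$ be $L$-regular. There is a family $\mathcal N$ of $m$-dimensional subspaces, with
$$\log|\mathcal N|\lesssim m^{6/7}L^5,$$
such that for every $T\in[0,\infty)^m$ the space $V_T$ is within distance $e^{-L}$ of a member of $\mathcal N$.

*Proof:* See Section VI-C.

The family $\{V_T\}$ has $m$ free parameters, so one might expect entropy of order $mL$. The following proposition shows that most of these parameters are redundant.

**Proposition 5.** Let $(A,C)$ be $L$-regular. For every $T\in[0,\infty)^m$ there is a list $T'\in[0,e^{6L})^m$ with $O(m^{6/7}L^4)$ distinct entries such that $\mathrm{dist}(V_T,V_{T'})\le2e^{-4L}$.

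*Proof:* See Section VI-B.

**Remark 6.** Some separation hypothesis is necessary. Take $c_j=1$ and $\lambda_j=\exp(-M^{2(j-n)-1})$, and let $M\to\infty$. The row $CA^t$ at $t=M^{2(n-i)}$ tends to the indicator vector of $\{1,\dots,i\}$. Choosing $m$ of the indices $i<n$ gives $\binom{n-1}{m}$ limiting row spaces. Testing against $e_i-e_{i+1}$ shows that their mutual distances are at least $(2n)^{-1/2}$. For $m=\lfloor n/2\rfloor$, the entropy at precision $1/n$ is therefore of order at least $n$.

## V. The Stochastic Model

As in [1], we separate the spectrum from the eigenvectors. Let $A=U\Lambda U^T$, where $U$ is Haar orthogonal and $\Lambda$ is a fixed diagonal matrix with distinct positive entries. Let $C\ne0$ be rotationally invariant and independent of $U$.

For one prescribed schedule, the row space is isotropic, as observed in [1, Lemma 13]. The threshold $\delta$ for that schedule then follows from [7]. What is new below is that the threshold holds for all schedules at once, in both directions.

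### A. One Rotation for All Schedules

**Lemma 7.** The vector $c=CU$ is independent of $U$ and has a uniformly distributed direction. For every $T$, the row space of $O_T$ is $UV_T$, where $V_T$ is formed from the pair $(\Lambda,c)$.

*Proof:* Given $U$, the vector $CU$ has the law of $C$. Also $CA^t=c\Lambda^tU^T$. ∎

### B. Results for Stochastic Models

**Theorem 8.** Fix $\beta\ge1$, and suppose that the spectrum of $\Lambda$ satisfies $\sigma_{j+1}-\sigma_j\ge n^{-\beta}$ for all $j$. Fix $x_0$. For large $n$, both of the following hold with probability at least $1-1/n$.

1. Both $m_{\rm best}$ and $m_{\rm worst}$ equal
$$\delta+O_\beta\big(\delta^{13/14}\log^{5/2}n+\log^{35}n\big).$$
2. Every schedule of size at least $\gamma_\beta\big(K\log(en/K)+\log^{35}n\big)$ recovers every $K$-sparse state. Here $\gamma_\beta$ depends only on $\beta$.

*Proof:* See Section VI-D.

**Corollary 9.** Let $A=HH^T$, where $H\in\mathbb R^{n\times n}$ and $C$ are independent and standard Gaussian. The conclusions of Theorem 8 hold with $\beta=7$ and probability $1-O(1/n)$. In particular, if $K/\log^{35}n\to\infty$, then
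$$m_{\rm best}/\delta\to1\quad\text{and}\quad m_{\rm worst}/\delta\to1$$
in probability. If $K/n\to\alpha\in(0,1)$, then both $m_{\rm best}/n$ and $m_{\rm worst}/n$ tend to $\Psi(\alpha)$.

*Proof:* See Section VI-E.

Isotropy alone does not give this conclusion. Orthogonal dynamics are the most favourable case for the prescribed-schedule bounds of [2], yet for them the choice of times is decisive.

**Proposition 10.** Let $n\ge4$ be even, let $A$ be Haar distributed on $SO(n)$, and let $C$ be an independent standard Gaussian vector. Almost surely, for every $K$ and every $K$-sparse $x_0\neq0$, some schedule of size $2K$ recovers $x_0$, and some schedule of size $n-1$ does not.

*Proof:* See Section VI-F.

**Remark 11.** Theorem 8 concerns exact data. The matrices $O_T$ can be very ill conditioned, and no robustness to noise is claimed. The exponents have not been optimized. When $\delta\lesssim\log^{35}n$, the theorem shows that polylogarithmically many arbitrary observations suffice, but it does not locate the threshold.

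## VI. Proofs

### A. Lemmas on the HCIZ Integral

The use of (1) to estimate generalized Vandermonde determinants is familiar; see Khare and Tao [12]. The determinant arguments in Lemmas 12 and 13 are classical in total positivity [11], and the monotonicity of ratios of such determinants also appears in [12]. We include proofs of the forms that we need.

Let $F=\log Z$. Write $\langle\cdot\rangle$, $\mathrm{Var}$ and $\mathrm{Cov}$ for moments under the Haar measure tilted by the integrand of (1). Put
$$u_p(S,T)=-\partial_{t_p}F=\langle Y_{pp}\rangle,\qquad \kappa_{pa}=\partial_{s_a}u_p .$$
The following facts are immediate from (1).

- $Z$ is entire, is symmetric in the entries of each list, and satisfies $Z(S,T)=Z(T,S)$. For real $S$ we have $|Z(S,T)|\le Z(S,\mathrm{Re}\,T)$.
- $F$ is convex in $T$. With symmetry, this gives $u_p\le u_q$ whenever $t_p\ge t_q$.
- $u_p\in[\min S,\max S]$ and $\sum_pu_p=\sum_as_a$. Translating $S$ translates each $u_p$. Thus all rows and columns of $\kappa$ sum to $1$.

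Unless stated otherwise, lists are *sorted*: $s_1\le\dots\le s_m$ and $t_1\ge\dots\ge t_m$. For sorted lists put $\mathcal E(S,T)=\sum_pt_ps_p$. We write $\kappa(\le i,>j)=\sum_{p\le i,\,a>j}\kappa_{pa}$, and similarly for other matrices. In the proofs we may assume, by continuity, that the entries of each list are distinct.

**Lemma 12.** All $\kappa_{pa}$ are positive. Moreover $\kappa_{pa}\kappa_{qb}\ge\kappa_{pb}\kappa_{qa}$ for $p<q$ and $a<b$.

*Proof:* Let $S_0,T_0$ have length $m-1$, and put $Z_0(s,t)=Z(S_0\cup s,T_0\cup t)$. By (1), the Desnanot–Jacobi identity reads
$$Z_0(s,t)Z_0(s',t')-Z_0(s,t')Z_0(s',t)=-\tfrac1m(s'-s)(t'-t)\,Z(S_0,T_0)\,Z(S_0\cup s\cup s',T_0\cup t\cup t'). \tag{2}$$
Letting $s'\to s$ and $t'\to t$ gives
$$\kappa_{pa}=\frac{Z(S\setminus s_a,T\setminus t_p)\,Z(S\cup s_a,T\cup t_p)}{m\,Z(S,T)^2}>0 .$$
Each factor in the numerator satisfies the asserted inequality separately. For the first, use the sign of (2) with base lists $S\setminus\{s_a,s_b\}$ and $T\setminus\{t_p,t_q\}$. For the second, use it with base lists $S$ and $T$. ∎

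**Lemma 13.** If $\psi$ is $(1/d)$-Lipschitz, then $\mathrm{Var}\big(\sum_p\psi(t_p)Y_{pp}\big)\le m^2/(2d^2)$.

*Proof:* Fix $p\ne l$, and let $T_0=T\setminus\{t_p,t_l\}$. The function
$$\phi(z)=Z(S\setminus s_1,T_0\cup z)/Z(S\setminus s_m,T_0\cup z)$$
is strictly monotone, because $\kappa>0$. Apply Desnanot–Jacobi to rows $p,l$ and columns $1,m$ of the determinant in (1). It shows that $\log|\det|$ equals $\log|\phi(t_p)-\phi(t_l)|$, plus terms depending on at most one of $t_p,t_l$. Hence
$$F_{pl}:=\partial_{t_p}\partial_{t_l}F=\frac{\phi'(t_p)\phi'(t_l)}{(\phi(t_p)-\phi(t_l))^2}-\frac1{(t_p-t_l)^2}\ge-\frac1{(t_p-t_l)^2}.$$
The Hessian of $F$ in $T$ is the covariance matrix of the $Y_{pp}$, and its rows sum to zero. The variance is therefore $-\sum_{p<l}F_{pl}(\psi(t_p)-\psi(t_l))^2\le m^2/(2d^2)$. ∎

**Lemma 14.** Whenever the denominators are nonzero,
$$u_p\le s_j+\sum_{l>j}\frac1{t_p-t_l}\quad(p\le j),\qquad u_p\ge s_j-\sum_{l<j}\frac1{t_l-t_p}\quad(p\ge j). \tag{3}$$
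Furthermore,
$$\sum_pt_p(u_p-s_p)\le m^2/2. \tag{4}$$
Finally, let $S,S'\subset[0,1]$ differ in one entry, and let $T\subset[0,2e^{6L}]$. Then
$$|(F+\mathcal E)(S,T)-(F+\mathcal E)(S',T)|\le13mL. \tag{5}$$

*Proof:* Add $y$ to $s_{j+1},\dots,s_m$ and let $y\to\infty$. This increases $u_p$. In the Laplace expansion of the determinant along its first $j$ columns, the term using the first $j$ rows dominates the others by an exponential factor in $y$. Differentiation in $t_p$ contributes only a factor of order $y$. So for $p\le j$,
$$u_p(S,T)\le u_p(S_{\le j},T_{\le j})+\sum_{l>j}\frac1{t_p-t_l}.$$
This gives the first bound in (3). The second follows from $(S,T)\mapsto(-S,-T)$.

Summing over $p\le j$ gives $\sum_{p\le j}(u_p-s_p)\le\sum_{p\le j<l}(t_p-t_l)^{-1}$. Multiply by $t_j-t_{j+1}$ and sum over $j<m$. The result is $\sum_pt_p(u_p-s_p)\le\binom m2$, which proves (4).

For (5), move the entry $s$ continuously. While it has rank $a$, the derivative of $F+\mathcal E$ is $t_a+\partial_{s_a}F$. This is at most $\Theta=2e^{6L}$ in absolute value. By (3), with the two lists interchanged, it is also at most $\sum_{b\ne a}|s-s_b|^{-1}$. The integral of the smaller bound over $[0,1]$ is at most $2m(1+\log\Theta)\le13mL$. ∎

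**Lemma 15.** If $t_i\ge t_j+d$ and $s_{i'}\ge s_j+D$, with $d,D>0$, then $\kappa(\le i,>i')\le4m^2/(dD)$.

*Proof:* Let $\omega_{pa}=\langle|Q_{pa}|^2\rangle$, a doubly stochastic matrix, and let $Y'=Q^*\mathrm{diag}(T)Q$. Differentiating (1) gives
$$\kappa_{pa}=\omega_{pa}-\mathrm{Cov}(Y_{pp},Y'_{aa}).$$
Two summations by parts write the left side of (4) as
$$\sum_{e,f<m}(t_e-t_{e+1})(s_{f+1}-s_f)\big[\omega(\le e,>f)-(e-f)_+\big].$$
Every bracket is nonnegative. Keeping the terms with $e<j\le f$ yields
$$\sum_{p<j<a}\omega_{pa}(t_p-t_j)(s_a-s_j)\le m^2/2 .$$
Let $\psi$ rise linearly from $0$ to $1$ on $[t_j+d/2,t_j+d]$, and be constant on either side. Define $\chi$ likewise on $[s_j+D/2,s_j+D]$. The last display gives $\sum\psi(t_p)\chi(s_a)\omega_{pa}\le2m^2/(dD)$. By Cauchy–Schwarz and Lemma 13, applied in both lists, the corresponding covariance is at most $2m^2/(dD)$ in absolute value. Since $\kappa\ge0$, the lemma follows. ∎

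For the next two lemmas, let $S\subset[0,1]$ and $1\le k\le m$. Put $s_i=0$ for $i<1$ and $s_i=1$ for $i>m$. Define
$$S^\pm=(s_{i\pm(k+1)})_{i=1}^m,\qquad u_p^\pm=u_p(S^\pm,T).$$

**Lemma 16.** Let $S'\subset[0,1]$ differ from $S$ in at most one entry. Let $T'$, not necessarily sorted, agree with $T$ outside a set $\mathcal G$ of at most $k$ coordinates. Then $u_p^-\le u_p(S',T')\le u_p^+$ for every $p\notin\mathcal G$.

*Proof:* Let $\mu$ be the spectrum of the principal submatrix of $Y$ on $\mathcal G^c$. Averaging over unitaries that act on these coordinates gives
$$Z(S,T)=\mathbb E\big[e^{-\sum_{i\in\mathcal G}t_iY_{ii}}Z(\mu,T_{\mathcal G^c})\big].$$
Thus $u_p(S,T)$ is a weighted average of the values $u_p(\mu,T_{\mathcal G^c})$, and these increase with $\mu$. The same holds with $S'$ or $S^\pm$ in place of $S$, whatever the times in $\mathcal G$ are.

By Cauchy interlacing, the spectra arising from $S'$ satisfy $s_{i-1}\le\mu_i\le s_{i+k+1}$. Those arising from $S^+$ satisfy $\mu_i\ge s_{i+k+1}$. Those arising from $S^-$ satisfy $\mu_i\le s_{i-1}$. ∎

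**Lemma 17.** Let $T\subset[0,e^{6L}]$, let $0<d\le e^{6L}$, and let $\psi:\mathbb R\to[0,1]$ be $(1/d)$-Lipschitz. Then
$$\sum_p\psi(t_p)(u_p^+-u_p^-)\le\sum_p\psi(t_p)(s_p^+-s_p^-)+O\big(L\sqrt k\,m^{3/2}/d\big).$$

*Proof:* For $0\le y\le d/2$, put $T_y=(t_p+y\psi(t_p))_p$. This list is sorted, and its differences are at least half those of $T$. Define
$$\Gamma(y)=(F+\mathcal E)(S^-,T_y)-(F+\mathcal E)(S^+,T_y).$$
The lists $S^\pm$ differ, as multisets, in at most $2k+2$ entries. So (5) gives $|\Gamma|\le52kmL$. The terms $\mathcal E$ are affine in $y$, so Lemma 13 gives $|\Gamma''|\le2m^2/d^2$.

Taylor's formula at $y=\frac d2\sqrt{k/m}$ now yields $|\Gamma'(0)|\lesssim L\sqrt k\,m^{3/2}/d$. Finally, $\Gamma'(0)$ is the difference of the two sums in the statement. ∎

### B. Proof of Proposition 5

By (1), the Plücker coordinates of $V_T$ are proportional to
$$\Phi_I(T)=\pi_I\,Z(\sigma_I,T),\qquad \pi_I=\Delta(\sigma_I)\prod_{j\in I}c_j,\qquad |I|=m .$$
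The vector $\Phi(T)$ is continuous and never zero, so it defines $V_T$ for repeated times too. The cosine of the angle between two Plücker vectors is the product of the cosines of the principal angles. Hence
$$\mathrm{dist}(V,V')\le\|\Phi-\Phi'\|/\|\Phi\|. \tag{6}$$
Since $0\le u_p\le1$, it follows that
$$\mathrm{dist}(V_T,V_{T'})\le2\|T-T'\|_1\qquad\text{when }\|T-T'\|_1\le1. \tag{7}$$

**Step 1: bounding the horizon.** Put $t_{m+1}=0$, and suppose that $t_j-t_{j+1}\ge e^{5L}$ for some $j\le m$. Split $T$ into its first $j$ entries $T_1$ and the rest $T_2$. Then $\Phi(T)$ is proportional to $\Phi(T_1)\wedge\Phi(T_2)$. This is a sum of at most $3^n$ terms
$$\Phi_{I_1}(T_1)\Phi_{I_2}(T_2)\,e_{I_1}\wedge e_{I_2},\qquad I_1\cap I_2=\emptyset .$$
Let $M$ be the sum of the terms with $I_1=[j]=\{1,\dots,j\}$.

For any other term, match $I_1\setminus[j]$ with $[j]\setminus I_1$, and apply the resulting transpositions to both $I_1$ and $I_2$. This produces a term of $M$. For any list, $-\partial_sF$ lies between its smallest and largest time. So the product of the two $Z$-factors increases by a factor of at least $\exp((t_j-t_{j+1})e^{-L})$. Each $|\pi_I|$ changes by a factor of at most $e^{n^2L}$.

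The other terms therefore have total norm at most
$$3^n\exp(2n^2L-e^{4L})\,\|M\|\le e^{-6L}\|M\| .$$
The direction of $M$ does not depend on $T_1$. By (6), translating $T_1$ downwards until the gap equals $e^{5L}$ moves $V_T$ by at most $2e^{-6L}$. Doing this for every $j$ brings $T$ into $[0,e^{6L})^m$, at a total cost of at most $e^{-4L}$.

It remains to prove the following claim, and to apply it at most $m$ times.

*Claim.* Suppose that $T\in[0,e^{6L})^m$ has $N>\gamma m^{6/7}L^4$ distinct entries, where $\gamma$ is a large absolute constant. Then some $T'\in[0,e^{6L})^m$ has fewer distinct entries and satisfies $\mathrm{dist}(V_T,V_{T'})\le e^{-5L}$.

**Step 2: selecting cells.** If two distinct entries are within $e^{-7L}$ of each other, merge them and use (7). Assume that there is no such pair. Since $N\le m$, we have $m^{1/7}>\gamma L^4$. Set
$$k=\lceil m^{1/7}\rceil,\qquad J=\lceil Lm^{6/7}\rceil,\qquad r=\lceil5L\rceil,\qquad R=15\lceil L\rceil+3 .$$

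Subdivide $[0,e^{6L})$ dyadically until the cells are shorter than $e^{-7L}$. This takes at most $20L$ levels. Call a cell *heavy* if it contains at least $r+3$ distinct entries. Each entry lies in a non-heavy child of a heavy cell. Hence some level, with cell length $h$, has at least $N/(40L(r+2))$ heavy cells.

Discard those that contain more than $k$ entries, counted with multiplicity. There are at most $m^{6/7}$ of them. Keep every third remaining cell. For large $\gamma$, we obtain heavy cells
$$W_0,W_1,\dots,W_{5JR},$$
listed from late to early, at mutual distance at least $2h$.

Let $p_\nu$ be the last index with $t_{p_\nu}\in W_\nu$, and put
$$j_i=p_{5Ji},\qquad d=Jh,\qquad D=m^{8/7}/d .$$
Then $p_{\nu+J}-p_\nu\ge J\ge k+1$ and $t_{p_\nu}-t_{p_{\nu+J}}\ge d$.

Choose $I$ to maximize $|\Phi_I(T)|$, and let $S=\sigma_I$. For $a\in I$ and $b\notin I$, put
$$X_{ab}(T)=\Phi_{(I\setminus a)\cup b}(T)/\Phi_I(T),$$
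so that $|X_{ab}(T)|\le1$. Up to fixed signs, $X$ is the matrix that represents $V_T$ as a graph over the coordinates in $I$. Keeping $I$ fixed, we therefore have
$$\mathrm{dist}(V_T,V_{T'})\le n\max_{a,b}|X_{ab}(T)-X_{ab}(T')|. \tag{8}$$
There are two cases, according to how fast $S$ grows along the indices $j_i$.

**Step 3: the case where $s_{j_{i+1}}-s_{j_i}\le D$ for some $i<R$.** Renumber the cells so that $i=0$. We first find a cell on which the $u_p$ are almost constant.

Let $\psi$ be piecewise linear and $(1/d)$-Lipschitz, equal to $1$ on $[t_{p_{3J}},t_{p_{2J}}]$ and to $0$ outside $(t_{p_{4J}},t_{p_J})$. By telescoping, $\sum_p\psi(t_p)(s_p^+-s_p^-)\le(2k+2)D$. Lemma 17 then gives
$$\sum_{\nu=2J}^{3J}(u^+_{p_\nu}-u^-_{p_\nu})\lesssim Lm^{11/7}/d .$$
Apply (3) to $S^-$, with $j=p_{4J}$ and with $j=p_J$. This gives
$$u^-_{p_{3J}}-u^-_{p_{2J}}\le D+2m/d .$$
These two bounds, with a second telescoping sum, show that
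$$\sum_{2J<\nu<3J}(u^+_{p_{\nu+1}}-u^-_{p_{\nu-1}})\lesssim Lm^{11/7}/d .$$
Some term is therefore $O(Lm^{11/7}/(J^2h))=O(1/(Lkh))$. Since $L\ge L_0$, there is a $\nu$ with
$$u^+_{p_{\nu+1}}-u^-_{p_{\nu-1}}\le1/(kh). \tag{9}$$

Let $\mathcal G$ index the entries of $T$ in $W_\nu$, let $z_0$ be the centre of $W_\nu$, and put $u_*=u^-_{p_{\nu-1}}$. Let $T(z)$ be $T$ with these entries replaced by $z=(z_i)_{i\in\mathcal G}$. Let $S'$ be $S$, or any list obtained from $S$ by exchanging one entry for another $\sigma_b$.

Suppose that $z$ is real and $|z_i-z_0|\le2h$ for all $i$. Each $z_i$ then lies between $t_{p_{\nu+1}}$ and $t_{p_{\nu-1}}$. The ordering of the $u_p$, Lemma 16 and (9) give
$$u_*\le u_i(S',T(z))\le u_*+1/(kh),\qquad i\in\mathcal G .$$
Consequently the entire symmetric function
$$f(z)=e^{u_*\sum_i(z_i-z_0)}\,\frac{Z(S',T(z))}{Z(S',T(z_0,\dots,z_0))}$$
lies in $[e^{-2},e^2]$ on this real box. It also satisfies $|f(z)|\le f(\mathrm{Re}\,z)\le e^2$ on the complex polydisc of radius $2h$.

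By Cauchy's estimate along lines through the centre, the Taylor polynomial of total degree $r$ approximates $f$ on $W_\nu^{\mathcal G}$ to within $e^24^{-r}/3$. This polynomial is symmetric, so it depends only on the first $r$ power sums of $z$. Hence, if $z,z'\in W_\nu^{\mathcal G}$ have the same first $r$ power sums, then
$$Z(S',T(z'))/Z(S',T(z))=1+O(4^{-r}), \tag{10}$$
uniformly in $S'$.

We now use the argument behind Timofte's degree principle [13]. Let $z$ be the original entries. Among all $z'\in[\min z,\max z]^{\mathcal G}$ with the same first $r$ power sums, choose one that maximizes $\sum_i(z'_i)^{r+1}$.

Suppose that $z'$ had $r+1$ distinct interior values. The Jacobian of the first $r+1$ power sums in those coordinates would be a nonsingular Vandermonde matrix, up to row scaling. The objective could then be increased. So $z'$ has at most $r+2$ distinct values.

Since $W_\nu$ is heavy, $T'=T(z')$ has fewer distinct entries than $T$. By (8) and (10), $\mathrm{dist}(V_T,V_{T'})\lesssim e^L4^{-r}$, and this gives the required bound $e^{-5L}$.

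**Step 4: the case where $s_{j_{i+1}}-s_{j_i}>D$ for all $i<R$.** We show that the times in $W_0$ have almost no effect on $V_T$. Form $T'$ by raising all of them to their maximum. Along the segment from $T$ to $T'$ the list stays sorted, and the inequalities $t_{j_i}-t_{j_{i+1}}\ge d$ persist.

Let $S'$ be $S$ with $\sigma_a$ replaced by $\sigma_b$. This exchange changes $|\pi_I|$ by a factor of at most $e^{mL}$. By (5), at every point of the segment,
$$\big|\log|X_{ab}|+\mathcal E(S',\cdot)-\mathcal E(S,\cdot)\big|\le14mL .$$
The derivative of $\mathcal E$ in a moving entry is the time with the same rank. It is nonnegative, and it is at least $d$ for ranks up to $j_{R-1}$. Also $dD=m^{8/7}\ge30mL$. Two consequences follow.

- Every $b\notin I$ has $\sigma_b>s_{j_{R-2}}$. Otherwise, lowering $s_{j_{R-1}}$ to $\sigma_b$ would decrease $\mathcal E$ by at least $dD$. This would give $|X_{ab}(T)|>1$.
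- If $\sigma_a\le s_{j_{R-3}}$, then raising $\sigma_a$ to $\sigma_b$ increases $\mathcal E$ by at least $dD$. Hence $|X_{ab}|\le e^{-16L}$ at both $T$ and $T'$.

It remains to treat $\sigma_a>s_{j_{R-3}}$. Move this entry continuously to $\sigma_b$. Its rank stays above $j_{R-3}$, and the first $j_{R-3}$ entries of $S$ do not change. For each intermediate list, each point of the segment, and $1\le i\le R-5$, we have
$$\kappa(\le j_i,>j_{i+2})\le4m^{6/7},\qquad \kappa(\le j_i,>j_{i-1})\ge j_i-j_{i-1}\ge5J .$$
The first inequality is Lemma 15 with $j=j_{i+1}$. The second holds because $\kappa$ is doubly stochastic.

By Lemma 12, the ratio of the mass of a row beyond column $j_{i+2}$ to its mass beyond column $j_{i-1}$ is nondecreasing in the row index. Therefore
$$\frac{\kappa(\le j_0,>j_{i+2})}{\kappa(\le j_0,>j_{i-1})}\le\frac{\kappa(\le j_i,>j_{i+2})}{\kappa(\le j_i,>j_{i-1})}\le\frac1L\le e^{-3}.$$
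Multiplying over $i=1,4,\dots,R-5$ gives
$$\kappa(\le j_0,>j_{R-3})\le me^{-15L}\le e^{-14L}.$$

Now $\partial_{t_p}\log|X_{ab}|=u_p(S,\cdot)-u_p(S',\cdot)$. This is minus the integral, along the motion of the entry, of the corresponding element of row $p$ of $\kappa$. The entry moves by at most $1$. Only times with $p\le j_0$ move, each by at most $e^{6L}$. Thus $\log|X_{ab}|$ changes by at most $e^{-8L}$, and the sign of $X_{ab}$ is constant.

By (8), $\mathrm{dist}(V_T,V_{T'})\le2e^{-7L}$. This proves the claim and the proposition. ∎

### C. Proof of Theorem 4

Take $T'$ from Proposition 5, and round its entries down to multiples of $e^{-4L}$. Call the result $T''$. By (7),
$$\mathrm{dist}(V_T,V_{T''})\le2e^{-4L}+2e^{-3L}\le e^{-L}.$$
The list $T''$ is described by $O(m^{6/7}L^4)$ pairs, each consisting of a value and a multiplicity. There are at most $e^{12L}$ choices for each pair. Let
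$$\mathcal N=\{V_{T''}\},\quad\text{where }V_{T''}\text{ has Plücker vector }\big(\pi_IZ(\sigma_I,T'')\big)_{|I|=m}. \tag{11}$$
Then $\log|\mathcal N|\lesssim m^{6/7}L^5$. ∎

### D. Proof of Theorem 8

Put $L=(\beta+3)\log n$. A coordinate of a uniform unit vector is smaller than $\eta$ in modulus with probability at most $\sqrt n\,\eta$. So by Lemma 7, the pair $(\Lambda,c)$ is $L$-regular except with probability $n^{-3/2}$. Condition on such a $c$. The matrix $U$ is still Haar distributed.

Fix $m<n$, let $\mathcal N$ be given by Theorem 4, and put
$$\theta=\sqrt{2\log|\mathcal N|+2L}\lesssim m^{3/7}L^{5/2}.$$
For each $V\in\mathcal N$, the space $UV$ is uniformly distributed. We may therefore realize it as the row space of a standard Gaussian matrix $G$.

Apply Theorem 2 with $\Sigma=\mathcal D\cap\mathbb S^{n-1}$, and apply its first bound also with $\Sigma=\Sigma_K$. Take a union bound over $V\in\mathcal N$ and over $m$. All these inequalities hold together except with probability $4ne^{-L}$. Assume that they do.

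Given a schedule $T$ of size $m$, choose $V\in\mathcal N$ within $e^{-L}$ of $V_T$, with its matrix $G$. Let $G'=GP$, where $P$ is the orthogonal projection onto $UV_T$. Then
$$\ker G'\supset\ker O_T,\qquad \|G'-G\|\le e^{-L}(2\sqrt n+\theta)\le\theta .$$

*Success.* If $\sqrt m>w(\Sigma)+2\theta+1$, then $G'v\ne0$ for all $v\in\Sigma$. So $\ker O_T$ misses $\Sigma$. For the two choices of $\Sigma$, this means that $T$ recovers $x_0$, or all $K$-sparse states, respectively.

*Failure.* If $\sqrt m<\sqrt\delta-2\theta$, then for every unit vector $y$ some $v\in\mathcal D$ has $\langle y,G'v\rangle>0$. The convex cone $G'\mathcal D$ lies in no closed half-space, so it equals $\mathbb R^m$. In particular $G'$ has rank $m$, and $\ker G'=\ker O_T$.

Choose $v\in\mathcal D$ with $G'v=G'x_0$. The derivative of $\|\cdot\|_1$ at $x_0$ in the null direction $v-x_0$ is at most $-\|x_0\|_1<0$. So $T$ does not recover $x_0$.

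To finish, note that every schedule of size at least $n$ succeeds, since $O_T$ then has rank $n$ by (1). Let $\Omega$ be a large constant depending on $\beta$, and put $\epsilon=\Omega\,\delta^{13/14}\log^{5/2}n$.

If $\epsilon\le\delta/2$, the success and failure conditions hold at $m=\lceil\delta+\epsilon\rceil$ and $m=\lfloor\delta-\epsilon\rfloor$, respectively. Otherwise $\delta=O_\beta(\log^{35}n)$, and the success condition holds when $m$ is a large multiple of $\log^{35}n$. This proves part 1. The same calculation with $w(\Sigma_K)^2\lesssim K\log(en/K)$ proves part 2. ∎

### E. Proof of Corollary 9

We can write $HH^T=U\Lambda U^T$ with $U$ Haar and independent of $\Lambda$. So only the separation of the spectrum needs checking.

The unordered singular values of $H$ have a density on $(0,\infty)^n$ proportional to $\prod_ie^{-\xi_i^2/2}\prod_{i<j}|\xi_i^2-\xi_j^2|$ [14]. Given the others, one of them has density proportional to $|q(\xi)|e^{-\xi^2/2}$, where $q$ is a polynomial of degree less than $2n$.

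For $\xi\le3\sqrt n$, the Gaussian factor varies by a bounded factor on $B=[\xi,\xi+n^{-1/2}]$. Markov's inequality for polynomials gives $\max_B|q|\lesssim n^2|B|^{-1}\int_B|q|$. The conditional density is therefore $O(n^{5/2})$ on $[0,3\sqrt n]$. Also $\|H\|\le3\sqrt n$ except with probability $e^{-n/2}$.

It follows that, except with probability $O(n^{-3/2})$, the singular values lie in $[n^{-6},3\sqrt n]$ and are $n^{-6}$-separated. In that case $\log(\lambda_j/\lambda_{j+1})\gtrsim n^{-13/2}$ and $\log(\lambda_1/\lambda_n)\lesssim\log n$. Thus $\sigma_{j+1}-\sigma_j\ge n^{-7}$ for large $n$. Apply Theorem 8 conditionally on $\Lambda$, and use the properties of $\delta$ from Section III. ∎

### F. Proof of Proposition 10

The matrix $A$ rotates $n/2$ orthogonal planes. Almost surely its angles, together with $2\pi$, are rationally independent, and $C$ has a component of length $r_j>0$ in the $j$th plane. By Kronecker's theorem, every tail of the sequence $(CA^t)_t$ is dense in the product $\mathbb T$ of the circles of radii $r_j$.

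The set $\mathbb T+\mathbb T$ is a product of discs, so it contains a neighbourhood of $0$. For each $i$ in the support of $x_0$, two rows can therefore be chosen whose sum is a multiple of $e_i+\zeta_i$, with $\|\zeta_i\|_\infty<1/(2K)$. For the resulting $2K$ times, every nonzero null vector $v$ has $|v_i|<\|v\|_1/(2K)$ on this support. Less than half of its $\ell_1$-norm lies there, so $x_0$ is recovered.

For the second assertion, choose an orthonormal basis $f_j,f_j'$ of each plane such that $x_0\in\mathrm{span}(f_j)_j$. The points $\sum_j\pm r_jf_j'$ lie in $\mathbb T\cap x_0^\perp$, and they span $\mathrm{span}(f_j')_j$. Every short vector in $\mathrm{span}(f_j)_j\cap x_0^\perp$ can be completed to a point of $\mathbb T$ by adding multiples of the $f_j'$. Hence $\mathbb T\cap x_0^\perp$ contains a basis of $x_0^\perp$.

Approximate this basis by $n-1$ rows at distinct times. Their null space is a line arbitrarily close to $\mathbb Rx_0$. Since $-x_0$ is an interior point of $\mathcal D$, recovery fails. ∎

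## VII. Concluding Remarks

For the Wishart system of [1], and for every isotropic positive definite system with a polynomially separated logarithmic spectrum, the success of $\ell_1$-minimization depends on the number of observations and asymptotically not on their times. Neither optimal scheduling nor jamming moves the phase transition, provided the sparsity exceeds a power of $\log n$. For a random rotation, the choice of times moves the required number from at most $2K$ to at least $n$.

The exponent $6/7$ in Theorem 4 is unlikely to be optimal. Improving it would narrow the window in Theorem 8 and lower the power of the logarithm. Systems with several outputs, or with eigenvalues of both signs, are also left open, because their observation matrices lack the total positivity used here.
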